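# UNAVOIDABLE DETERIORATION IN ON-LINE GENERATION OF A FEASIBLE CONTROL UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraints of a process are convex and $L$-Lipschitz, depend on an unknown parameter, and are violated by at most $\Delta$. Within distance $R$ there is a control which satisfies them, for all parameter values, with a known margin $\sigma\le\Delta$. We ask how much the violations must increase, in total, on the way to a feasible control. We consider deterministic methods in an infinite-dimensional Hilbert space which examine the worst-case model only at the controls they apply.

For $\Delta\le LR/200$ and any number of steps $n\ge4(LR/\sigma)^2$, the least total increase that can be guaranteed in the real process is of exact order $(L^2R^2\Delta)^{1/3}$. It does not vanish as $n$ grows, and it can exceed the initial violation by an arbitrarily large factor. In the worst-case model itself the increase decays like $1/n$. For small margins and many steps we find its leading coefficient, exactly for one constraint and within a factor of four for several. Finally, an example is given.

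## 1. Introduction

Brdys [1] considered the restoration of feasibility by controls which are applied to the process as soon as they are generated. His Control Quality Definition demands that no violation in the real process should ever increase. Since the actual parameter is unknown, he replaced this by the same demand on the worst-case constraints of the model. His Algorithm 2 meets the modified demand but may fail to converge. His Algorithm 3 has a convergence theorem but does not meet the demand.

This suggests a question which, as far as I know, has not been studied. *By how much must a successful method break each of the two demands, and what is lost when the first is replaced by the second?*

The two answers differ in kind. The modified demand can be met as closely as desired by taking more steps. For methods which rely on the worst-case constraints, the original demand fails by a fixed amount, given by a cube-root law. Lower bounds are proved in Section 3 and the corresponding methods are given in Section 4.

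## 2. Problem formulation and outline of the solution

Let $C$ be a real Hilbert space and $\Gamma$ a nonempty set. As in [1], the constraints are $\tilde P_i(c,\gamma)\le0$ for $1\le i\le N$, and

$$\bar P_i(c)=\sup_{\gamma\in\Gamma}\tilde P_i(c,\gamma),\qquad P_{\max}(c)=\max_i\bar P_i(c).$$

A control is called feasible if $P_{\max}(c)\le0$.

Fix $N$, a starting control $c_0$ and positive numbers $L,R,\sigma,\Delta$ with $\sigma\le\Delta$ and $\Delta+\sigma\le LR$. We consider all problems such that:

1) every $\tilde P_i(\cdot,\gamma)$ is convex and $L$-Lipschitz;

2) $P_{\max}(c_0)\le\Delta$;

3) $P_{\max}(\bar c)\le-\sigma$ for some unknown $\bar c$ with $\|\bar c-c_0\|\le R$.

**Definition 1**

An *$n$-step method* is a deterministic rule which chooses $c_{k+1}$ from the fixed data and from the behaviour of $\bar P_1,\dots,\bar P_N$ in arbitrarily small neighbourhoods of $c_0,\dots,c_k$. It stops at the first feasible control, and on every problem it must do so after at most $n$ steps.

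Thus values and whole subdifferentials are available, but every control at which the model is examined is applied. Algorithms 1 and 3 of [1] use information of this kind.

**Definition 2**

Write $t^+=\max(t,0)$. The *deterioration* of a function $p$ in step $k$ is

$$\delta_k(p)=\big(p(c_{k+1})^+-p(c_k)^+\big)^+ .$$

Summing over the steps of a run, put

$$D(p)=\sum_k\delta_k(p),\qquad D_{\rm mod}=\sum_k\max_i\delta_k(\bar P_i),\qquad D_{\rm proc}=\sum_k\sup_{i,\gamma}\delta_k\big(\tilde P_i(\cdot,\gamma)\big).$$

Let $M(n)$ and $W(n)$ be the infima, over $n$-step methods, of the worst-case values of $D_{\rm mod}$ and $D_{\rm proc}$ respectively.

The modified demand (32) of [1] says that $D_{\rm mod}=0$. The original demand (31) holds for every possible actual parameter exactly when $D_{\rm proc}=0$. A bound on $D_{\rm proc}$ also covers a parameter which changes from step to step.

We use the notation

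$$\kappa=1+\frac\Delta\sigma,\qquad \nu=\frac{LR}{\sigma\sqrt n},\qquad \theta_N=N\big(1-\kappa^{-1/N}\big).$$

For infinite-dimensional $C$ the answer consists of two statements.

**(A)** If $\Delta\le LR/200$ and $n\ge4(LR/\sigma)^2$, then

$$\tfrac1{400}(L^2R^2\Delta)^{1/3}\le W(n)\le120\,(L^2R^2\Delta)^{1/3}.$$

**(B)** Let $N$ and $\kappa$ be fixed, and let $\sigma/(LR)\to0$ and $\nu\to0$. Then

$$(\eta_N-o(1))\frac{\theta_NL^2R^2}{4\sigma n}\le M(n)\le(1+o(1))\frac{\theta_NL^2R^2}{4\sigma n},$$

where $\eta_1=1$ and $\eta_N=\max(1/4,\kappa^{-1/N})$ for $N\ge2$.

Here $\theta_1=\Delta/(\Delta+\sigma)$, while $\theta_N\to\ln\kappa$ and $\eta_N\to1$ as $N\to\infty$.

In all proofs we translate and rescale so that $c_0=0$ and $L=R=1$.

## 3. A non-existence theory

In this section $C$ is infinite-dimensional. The problems are built during the run, by the resisting-oracle technique of Nemirovski and Yudin [7].

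Each constraint is a maximum of affine *pieces*. Adding a piece does not alter the past run if the piece lies strictly below its constraint at all earlier controls. A unit vector is called *new at $c_k$* if it is orthogonal to $c_0,\dots,c_k$ and to all unit vectors chosen before. Constraints which are not mentioned are identically $-\sigma$.

**Theorem 1**

Let $\Delta\le LR/200$. For every $n$ and every $n$-step method there are a problem with $\Gamma=\{1,2\}$ and a fixed $\gamma\in\Gamma$ such that

$$D\big(\tilde P_1(\cdot,\gamma)\big)\ge\tfrac1{400}(L^2R^2\Delta)^{1/3}.$$

**Proof**

*The worst-case constraint.* Put $\alpha=\Delta^{1/3}/2$, so that $\Delta/\alpha=8\alpha^2\le1/16$. Put $m=\lceil\alpha/(8\Delta)\rceil$ and $t_j=j\Delta/\alpha$ for $0\le j\le m$. Then $t_m\ge1/8$.

For orthonormal vectors $e,e_0,\dots,e_m$ let $\tau(c)=\langle c,e\rangle$ and

$$A_j(c)=\alpha(\tau(c)-t_j)-\tfrac12\langle c,e_j\rangle,\qquad B_j(c)=2\alpha(\tau(c)-t_j)-\tfrac12\langle c,e_j\rangle,$$

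$$P(c)=\max\Big\{\Delta(1-4\tau(c)),\ \max_jA_j(c),\ \max_jB_j(c)\Big\}.$$

All pieces are 1-Lipschitz and $P(0)=\Delta$. The point $\bar c=e/2+4\alpha\sum_je_j$ satisfies $P(\bar c)\le-\Delta\le-\sigma$ and

$$\|\bar c\|^2=\tfrac14+16\alpha^2(m+1)\le\tfrac12+32\alpha^2<1.$$

The vector $e$ is fixed in advance and the $e_j$ are chosen during the run. At $c_k$, evaluate every pair $A_j,B_j$ whose vector is not yet chosen as if $\langle c_k,e_j\rangle=0$. Let $V_k$ be the resulting value of $P$. If a member of such a pair attains $V_k$, choose $e_j$ new at $c_k$ and put $r(j)=k$.

Write $\tau_k=\tau(c_k)$. End the construction at the first index $K$ with $\tau_K\ge1/8$ or $K=n$. Choose all remaining $e_j$ new at $c_K$ and put $r(j)=K$ for them.

Then $\langle c_k,e_j\rangle=0$ for $k\le r(j)$, and $V_k=P(c_k)$. Near $c_k$ the function $P$ involves only pieces chosen by that time. Hence $c_0,\dots,c_K$ are the controls generated when $\bar P_1=P$. A feasible control has $\tau\ge1/4$, so necessarily $\tau_K\ge1/8$.

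For $k<K$ we have $V_k>\Delta/2$. This gives two facts:

$$k<K\ \text{ and }\ \max_{i\le k}\tau_i\le t_j\quad\Longrightarrow\quad r(j)>k, \tag{1}$$

$$r(j)<K\quad\Longrightarrow\quad 2A_j(c_{r(j)})=V_{r(j)}>\Delta/2. \tag{2}$$

*The second parameter value.* Call $k$ a *record* if $\tau_k>\tau_i$ for all $i<k$. Both $0$ and $K$ are records. We define records $0=k_0<k_1<\dots<k_J=K$ inductively.

Given $k_l<K$, let $j=j_l$ be the least index with $t_j\ge\tau_{k_l}$. By (1) we have $r(j)>k_l$, and therefore $A_j(c_k)\le0$ for $k\le k_l$. Let $k_{l+1}$ be the least record, not smaller than $r(j)$, such that $A_j(c_k)\le0$ at all records $k$ with $k_{l+1}\le k<K$. The index $K$ always qualifies.

Put $p=\max_{l<J}A_{j_l}$. By construction

$$p(c_{k_l})\le0\qquad\text{for all }l<J. \tag{3}$$

Take $\tilde P_1(\cdot,1)=P$ and $\tilde P_1(\cdot,2)=p$. Since $p\le P$, we have $\bar P_1=P$.

*The estimate.* For $l<J$ put

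$$H_l=\max_{k_l\le k\le k_{l+1}}A_{j_l}(c_k)^+,\qquad U_l=\sum_{k_l\le k<k_{l+1}}\delta_k(P).$$

Then $\sum U_l\le D(P)$, and (3) gives $\sum H_l\le D(p)$.

Fix $l$ and write $j=j_l$. By the choice of $j$,

$$\alpha(t_j-\tau_{k_l})\le\Delta. \tag{4}$$

If $r(j)=K$, then $l=J-1$ and $\alpha(\tau_K-t_j)=A_j(c_K)\le H_l$. Hence

$$\alpha(\tau_{k_{l+1}}-\tau_{k_l})\le H_l+\Delta. \tag{5}$$

Now let $r(j)<K$. By (2) we have $H_l>\Delta/4$ and

$$V_k\le2H_l+U_l\qquad\text{for }r(j)\le k\le k_{l+1}. \tag{6}$$

Let $k'\ge k_l$ be the record preceding $k_{l+1}$. We claim that

$$\alpha(\tau_{k'}-t_j)\le2H_l+U_l. \tag{7}$$

If $k'\le r(j)$, the left side equals $A_j(c_{k'})\le H_l$. If $k'>r(j)$, the minimality of $k_{l+1}$ gives $A_j(c_{k'})>0$. The left side equals $B_j(c_{k'})-A_j(c_{k'})<V_{k'}$, and (6) applies.

Next let $j'$ be the least index with $t_{j'}\ge\tau_{k'}$. By (1), $r(j')\ge k_{l+1}$. Therefore

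$$2H_l+U_l\ge B_{j'}(c_{k_{l+1}})\ge2\alpha(\tau_{k_{l+1}}-\tau_{k'})-2\Delta. \tag{8}$$

From (4), (7) and (8),

$$\alpha(\tau_{k_{l+1}}-\tau_{k_l})\le2\Delta+3H_l+\tfrac32U_l\le11H_l+\tfrac32U_l. \tag{9}$$

Summing (5) or (9) over $l$ gives $\alpha/8\le11D(p)+\frac32D(P)+\Delta$. Since $\Delta\le\alpha/16$, one of $D(p)$ and $D(P)$ is at least $\alpha/200=\Delta^{1/3}/400$. ∎

**Remark 1**

In each step, a maximum of functions deteriorates by no more than the worst of them. We may therefore take the affine pieces of $P$ themselves as the functions $\tilde P_1(\cdot,\gamma)$. Thus the lower bound on $D_{\rm proc}$ holds also for affine constraints and finite $\Gamma$.

We now turn to the modified demand.

**Theorem 2**

Let $S\ge1$ be an integer and let $q>1$ satisfy $q^S\le\kappa$. Let either

(I) $\theta=(1-q^{-S})/q$, or

(II) $\theta=S(1-1/q)/q$ and $S\le N$.

Then for every $n$-step method there is a problem, with $\Gamma$ a single point, on which

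$$D_{\rm mod}\ge\Big(1-(S+5)\frac{\Delta+\sigma}{LR}\Big)\frac{\theta L^2R^2}{(4+\nu^2)\sigma n}.$$

**Proof**

We construct the functions $f_i=\bar P_i+\sigma$. Put $y_s=\sigma q^{S-s}$ for $0\le s\le S$. Since $y_0\le\Delta+\sigma$, we may assume $(S+5)y_0<1$. Define $b$ by

$$\sigma\theta=bn\sigma^2+b/4,\qquad\text{that is,}\qquad\frac b4=\frac{\theta}{(4+\nu^2)\sigma n}. \tag{10}$$

*Stages.* The run is divided into stages $s=0,\dots,S-1$. Each stage has a target function, and each $f_i$ in use has a weight $\lambda_i\le1$.

- In case (I) only $f_1$ is used. Its weight is $1$ and it is always the target.
- In case (II) we use $f_1,\dots,f_S$ with $\lambda_i=\sigma/y_i$. The target of stage $s$ is $f_{s+1}$.

Let $w_s$ be $y_s$ times the weight of the target. Thus $w_s=y_s$ in case (I) and $w_s=q\sigma$ in case (II). In both cases

$$q\sigma\le w_s\le y_0,\qquad\sum_{s<S}\frac{1-1/q}{w_s}=\frac\theta\sigma. \tag{11}$$

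Stage $0$ opens at $c_0$. When stage $s$ opens, choose $v_s$ new at the current control and put

$$Q_s(c)=y_s-\sqrt{y_0}\,\langle c,v_s\rangle .$$

Add the piece $\lambda_iQ_s$ to every $f_i$ in use.

Let $\Phi$ denote the current $f_1$ in case (I), and $\max(Q_0,\dots,Q_s)$ in case (II). Then $f_i\ge\lambda_i\Phi$ for every $f_i$ in use. Stage $s$ closes at the first later control with $\Phi\le y_{s+1}$. This test is made after the possible addition of the piece (12) below. The next stage, if any, opens at the same control.

We have $\Phi>y_s$ at all controls before the opening of stage $s$, so the pieces $\lambda_iQ_s$ do not alter the past run. While the stage remains open, its target exceeds $w_s/q\ge\sigma$, so that constraint is violated.

*Inside a stage.* Let $f$ be the target, $\lambda$ its weight, and $u=\lambda Q_s$. Put

$$\xi_k=\min_{i\le k}\big(f(c_i)+u(c_i)\big),\qquad h_k=\xi_k-f(c_k)\le u(c_k).$$

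At the opening, $\xi_k=2w_s$ and $h_k=w_s$. At the closing, $h_k\le u(c_k)\le w_s/q$.

Whenever the method proposes $c_{k+1}$ with $u(c_{k+1})<h_k-bw_s^2$, choose $e$ new at $c_{k+1}$ and add to $f$ the piece

$$\xi-u(c)-\sqrt{1-y_0}\,\langle c,e\rangle, \tag{12}$$

where

$$\xi=\max\big\{\xi_k-bw_s^2,\ u(c_{k+1})+f(c_k)+bw_s^2\big\}.$$

Since $\xi<\xi_k$, this piece lies strictly below $f$ at $c_0,\dots,c_k$. The deterioration of the target constraint is $\delta_k=(f(c_{k+1})-f(c_k))^+$, and in such a step $\delta_k\ge bw_s^2$.

In every step of the stage,

$$h_{k+1}=\min\big\{h_k-f(c_{k+1})+f(c_k),\ u(c_{k+1})\big\}\ge h_k-bw_s^2-\delta_k. \tag{13}$$

This is immediate if no piece (12) is added. Otherwise it follows from $u(c_{k+1})\ge\xi-f(c_{k+1})$ and $\xi\ge\xi_k-bw_s^2$.

*Admissibility.* Let $Z$ be the sum of $4w_s^2$ over all pieces (12) added so far. End the construction when $Z\ge1-(S+5)y_0$, when the last stage closes, or at $c_n$, whichever comes first. Each piece adds at most $4y_0$ to $Z$, so always $Z\le1-(S+1)y_0$.

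Let $\bar c$ have coordinate $y_s/\sqrt{y_0}$ along each $v_s$, and coordinate $2w_s/\sqrt{1-y_0}$ along each vector $e$ chosen in stage $s$. Every $Q_s$ vanishes at $\bar c$. Every piece (12) is negative there, because $\xi<2w_s$. Moreover

$$\|\bar c\|^2\le Sy_0+\frac Z{1-y_0}\le1.$$

All pieces are 1-Lipschitz and $P_{\max}(0)\le y_0-\sigma\le\Delta$. Hence the problem satisfies 1)–3).

*Conclusion.* If $Z\ge1-(S+5)y_0$, the claim follows from $D_{\rm mod}\ge bZ/4$.

Otherwise all stages close within $n$ steps, since the method must reach a feasible control. If stage $s$ takes $n_s$ steps, then (13) gives

$$w_s(1-1/q)\le n_sbw_s^2+\sum_{k\text{ in stage }s}\delta_k.$$

Divide by $w_s^2\ge\sigma^2$ and sum over $s$. By (11) we obtain $\theta/\sigma\le nb+D_{\rm mod}/\sigma^2$. By (10) this means $D_{\rm mod}\ge b/4$. ∎

## 4. Numerical methods with small deterioration

In this section $C$ is any Hilbert space.

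**Algorithm 1**

The data are $c_0$, $\sigma$ and a rule for choosing coefficients $a_k\in(0,1)$. Start with $k=0$.

*Step 1.* Choose $g_{ik}\in\partial\bar P_i(c_k)$ for every $i$. Let $z_k$ be the point nearest to $c_0$ in

$$K_k=\big\{z:\ \bar P_i(c_j)+\langle g_{ij},z-c_j\rangle\le-\sigma\ \text{ for all }i\text{ and all }j\le k\big\}.$$

*Step 2.* If $P_{\max}(c_k)\le0$, stop.

*Step 3.* Apply $c_{k+1}=(1-a_k)c_k+a_kz_k$, increase $k$ and go to Step 1.

The ingredients of this scheme are known. Projection of the starting point on cuts goes back to Haugazeau [5], and Lan [6] combines it with averaging in level methods. Subgradients are taken at averaged points by Nesterov and Shikhman [8] and by Cutkosky [3]. The contribution here is the choice of $a_k$ and the estimates of deterioration. The following lemma is of the standard type for such schemes.

In the normalized units, put

$$\mu_k=\|z_k\|^2,\quad d_k=\|z_{k+1}-z_k\|,\quad f_{ik}=\bar P_i(c_k)+\sigma,\quad F_k=\max_if_{ik}.$$

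**Lemma 1**

The following relations hold, even if Step 2 is ignored:

$$\mu_k\le1,\qquad\|z_j-z_k\|^2\le\mu_j-\mu_k\quad(j\ge k),\qquad\sum_kd_k^2\le1, \tag{14}$$

$$f_{i,k+1}\le(1-a_k)f_{ik}+a_kd_k,\qquad F_{k+1}\le(1-a_k)F_k+a_kd_k. \tag{15}$$

**Proof**

The sets $K_k$ are closed, convex and decreasing, and they contain $\bar c$. For $j\ge k$, the projection property gives $\langle z_k,z_j-z_k\rangle\ge0$. This proves (14).

Let $\ell(c)=f_{i,k+1}+\langle g_{i,k+1},c-c_{k+1}\rangle$. Then $\ell(c_k)\le f_{ik}$. Also $\ell(z_{k+1})\le0$, so $\ell(z_k)\le d_k$. Evaluating $\ell$ at $c_{k+1}$ gives (15). ∎

In particular, $\sum_{k<n}d_k\le\sqrt n=\sigma\nu n$. If $c_k$ and $c_{k+1}$ are not feasible, then $F_k,F_{k+1}>\sigma$, and (15) yields

$$\ln F_{k+1}\le\ln F_k-a_k+a_kd_k/\sigma. \tag{16}$$

**Theorem 3**

Let $n\ge4(LR/\sigma)^2$ and $a_k=a=\dfrac{\ln\kappa}{(1-\nu)n}$. Then Algorithm 1 is an $n$-step method, and

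$$\text{(a)}\quad D_{\rm mod}\le\frac{L^2R^2\ln\kappa}{4(1-\nu)\sigma n},\qquad\qquad\text{(b)}\quad D_{\rm proc}\le120\,(L^2R^2\Delta)^{1/3}.$$

**Proof**

Since $\nu\le1/2$, we have $an\le2\ln\kappa$ and $a\le\frac12\sigma^2\ln\kappa<1$.

If none of $c_0,\dots,c_n$ were feasible, (16) would give

$$0<\ln(F_n/\sigma)\le\ln\kappa-an(1-\nu)=0.$$

So the algorithm stops in time. By (15),

$$\delta_k(\bar P_i)\le a(d_k-\sigma)^+\le\frac{ad_k^2}{4\sigma},$$

and (14) proves (a).

For (b), continue the iteration formally beyond the stopping index. The idea is that an unobserved constraint cannot rise steeply. The path stays nearly straight for some time, and the constraint must remain below $P_{\max}$ at later controls.

From (14), (15) and the Cauchy–Schwarz inequality,

$$F_j\le\kappa\sigma e^{-aj}+\sqrt a\qquad\text{for all }j.$$

For an integer $r\ge0$ let $I_r=\{k<n:\ r\le ak<r+1\}$. This set has at most $2/a$ elements. If it is nonempty, then $r\le2\ln\kappa$, and hence $\sqrt a\le\sigma\sqrt\kappa\le\kappa\sigma e^{-r/4}$.

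Put $E_r=4\Delta e^{-r/4}$. Since $\kappa\sigma\le2\Delta$, for nonempty $I_r$ we obtain

$$F_j\le E_r\quad(j\ge\min I_r),\qquad a\le a^{1/3}\le E_r^{2/3}. \tag{17}$$

Let $H=\lceil E_r^{2/3}/a\rceil$ and $h=aH$. Then $E_r^{2/3}\le h\le2E_r^{2/3}$.

Take $k\in I_r$ and any $p=\tilde P_i(\cdot,\gamma)$ with $\delta_k(p)>0$. Let $\ell$ be an affine minorant of $p$ which is exact at $c_{k+1}$. It is 1-Lipschitz, $\ell(c_{k+1})>0$, and

$$\delta_k(p)=(1-a)\ell(c_k)+a\ell(z_k)-p(c_k)^+\le a\,\ell(z_k). \tag{18}$$

We can write

$$c_{k+1+H}=(1-A)c_{k+1}+A\bar z,\qquad A=1-(1-a)^H\ge\frac h{1+h},$$

where $\bar z$ is a convex combination of $z_{k+1},\dots,z_{k+H}$.

Since $\ell\le P_{\max}$, (17) gives $\ell(c_{k+1+H})\le E_r$. Since $\ell(c_{k+1})>0$, it follows that

$$\ell(\bar z)\le E_r/A\le E_r+E_r^{1/3}.$$

By (14), $\|z_k-\bar z\|\le(\mu_{k+H}-\mu_k)^{1/2}$. Thus (18) yields

$$\delta_k(p)\le a\Big(E_r+E_r^{1/3}+(\mu_{k+H}-\mu_k)^{1/2}\Big).$$

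The right side does not depend on $i$ or $\gamma$. Moreover $\sum_k(\mu_{k+H}-\mu_k)\le H$. By the Cauchy–Schwarz inequality, the contribution of $I_r$ to $D_{\rm proc}$ is at most

$$2E_r+2E_r^{1/3}+\sqrt{2h}\le2E_r+4E_r^{1/3}.$$

Summing over $r$ and using $\Delta\le1$, we get

$$D_{\rm proc}\le\frac{8\Delta}{1-e^{-1/4}}+\frac{4(4\Delta)^{1/3}}{1-e^{-1/12}}\le37\Delta+80\Delta^{1/3}\le120\Delta^{1/3}.\qquad∎$$

**Remark 2**

Suppose that, going beyond Definition 1, Step 1 takes a cut from every function $\tilde P_i(\cdot,\gamma)$. Then (15) holds for each of these functions. The bound (a) therefore holds for $D_{\rm proc}$ itself, and it tends to zero as $n\to\infty$. No identification of the actual parameter is needed for this. The cube root is thus the price of passing from $\tilde P_i$ to $\bar P_i$.

For a given number of constraints, the factor $\ln\kappa$ in (a) can be reduced. The method should slow down only while some constraint is close to its boundary.

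**Theorem 4**

Fix $N$, $\kappa$ and $B>\theta_N$. There is $\nu_0>0$, depending only on these numbers, such that for $\nu\le\nu_0$

$$M(n)\le\frac{BL^2R^2}{4\sigma n}.$$

**Proof**

Put $b=B/(\sigma n)=B\nu^2\sigma$, and take $\nu$ so small that $b\le\sigma/4$. In Algorithm 1 use

$$a_k=bw_k,\qquad w_k=\min\{f_{ik}:\ f_{ik}>\sigma-b\}.$$

This is well defined until the algorithm stops. By (15) and induction, $F_k\le1$ and $a_k\le b$.

If $f_{ik}\le\sigma-b$, then $f_{i,k+1}\le\sigma$ and $\delta_k(\bar P_i)=0$. Otherwise

$$\delta_k(\bar P_i)\le a_k(d_k-f_{ik})^+\le bw_k(d_k-w_k)^+\le bd_k^2/4.$$

Hence $D_{\rm mod}\le b/4$, which is the asserted bound. It also follows that $F_k\le\kappa\sigma+b/4$, so $a_k\le2\kappa\sigma b$.

It remains to count the steps. Put $s=\sigma-2b\ge\sigma/2$ and $\lambda=(s/(\kappa\sigma))^{1/N}$. Define

$$\psi(f)=\int_s^{\max(f,s)}\Big(\frac1u-\frac\lambda s\Big)^+\frac{du}u,\qquad \Psi_k=\frac\lambda s\ln\frac{F_k}s+\sum_i\psi(f_{ik}).$$

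The function $\psi$ is nondecreasing, $s^{-2}$-Lipschitz and concave on $[s,\infty)$. Its values lie between $0$ and $(1-\lambda+\lambda\ln\lambda)/s$.

Suppose that none of $c_0,\dots,c_n$ is feasible. Then $\Psi_0\le N(1-\lambda)/s$ and $\Psi_n>0$. By (15), for every $i$,

$$\psi(f_{i,k+1})\le\psi\big((1-a_k)f_{ik}\big)+\frac{a_kd_k}{s^2},\qquad\psi\big((1-a_k)f_{ik}\big)\le\psi(f_{ik}).$$

For an index with $f_{ik}=w_k$ we have $(1-a_k)w_k\ge s$. Concavity then gives the stronger estimate

$$\psi\big((1-a_k)w_k\big)\le\psi(w_k)-a_k\Big(\frac1{w_k}-\frac\lambda s\Big).$$

Together with (16), these inequalities imply

$$\Psi_{k+1}\le\Psi_k-b+\frac{(N+1)a_kd_k}{s^2}\le\Psi_k-b+\frac{8(N+1)\kappa b\,d_k}\sigma .$$

Sum over $k<n$ and multiply by $\sigma$:

$$B\big(1-8(N+1)\kappa\nu\big)\le N(1-\lambda)\,\sigma/s.$$

As $\nu\to0$ we have $s/\sigma=1-2B\nu^2\to1$. The left side tends to $B$ and the right side to $\theta_N<B$. This is a contradiction for small $\nu$. ∎

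**Corollary**

Statements (A) and (B) hold.

**Proof**

Statement (A) follows from Theorems 1 and 3. The upper bound in (B) is Theorem 4.

For the lower bound apply Theorem 2. If $N=1$, use case (I) with $q=\kappa^{1/S}$. This gives $\theta=\kappa^{-1/S}\theta_1$, where $S$ is arbitrarily large. If $N\ge2$, use case (II) with $S=N$ and $q=\kappa^{1/N}$, which gives $\theta=\kappa^{-1/N}\theta_N$. When $\kappa^{1/N}>2$ we may also take $q=2$, which gives $\theta=N/4\ge\theta_N/4$. ∎

**Remark 3**

The closest earlier results concern other quantities.

- Quasi-monotone methods [8] and exact last-iterate estimates [11] bound the function values, but not the sum of their increases. For $N=1$, statement (B) gives the asymptotically least such sum.
- Bounds on path length, as in [2] and [4], bound the deterioration by $L$ times the length. In the worst case this cannot give less than order $LR$. Theorem 3(b) is smaller by a factor of order $(\Delta/(LR))^{1/3}$.
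- The monotone methods of [9] treat smooth or composite objectives and may discard trial points.
- The safe methods of [10] start from a feasible point and observe each constraint.

**Remark 4**

The lower bounds are proved only for deterministic methods in unrestricted dimension. The exact coefficient in (B) for a fixed $N\ge2$ remains open. So does the analogue of (A) when the constraints are affine and, at the same time, the actual parameter is constant.

## An example

Let $C=\mathbb R^2$, $c=(x,y)$, $c_0=0$, $N=1$, $L=R=1$, $\sigma\le1/400$ and $\Delta=2\sigma$. For $\gamma\in\{-1,1\}$ and $0<\eta<2\sigma$, put

$$\tilde P_1(c,\gamma)=\sigma-4\sigma x+\tfrac12\gamma(y-\eta).$$

Conditions 1)–3) hold with $\bar c=(1/2,\eta)$.

Consider Algorithms 1 and 3 of [1], with the Euclidean norm, run until the control is feasible. Here they coincide. Step $k$ moves $y$ by $s_k$ in the direction of $\eta$ and increases $x$ by $8\sigma s_k$, where $s_k$ is proportional to the prescribed step length. Choose $\eta$ outside the countable set of sums $\pm s_0\pm\dots\pm s_k$, so that the line $y=\eta$ is never met.

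Consider the steps which start with $x<1/4$. They start at nonfeasible controls and satisfy $\sum s_k\ge1/(32\sigma)$. Let $r_k=|y_k-\eta|$.

In such a step the larger violation falls by at least $\frac12\min(s_k,r_k)$. The other deteriorates by at least $\frac12(s_k-r_k)^+-32\sigma^2s_k$. If $E$ is the deterioration summed over both values of $\gamma$, then the total fall is at most $E+2\Delta$. Hence

$$\big(\tfrac12-32\sigma^2\big)\sum s_k\le2E+4\sigma .$$

So one fixed value of $\gamma$ suffers deterioration at least $1/(300\sigma)$, which tends to infinity as $\sigma\to0$. On the same problem the method of Theorem 3 causes at most $120(2\sigma)^{1/3}$, which tends to zero.
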